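\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\C{\mathbb{C}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\X{\mathcal{X}}
\def\I{\mathcal{I}}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{On computing root polynomials and minimal bases\\ in time subquadratic in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The staircase algorithm finds the right minimal indices and the partial multiplicities at $0$ of an $m\times n$ polynomial matrix of degree $d$ in a backward stable way, at a cost that is cubic in $d$. We show that its rank decisions can be made much faster, up to a backward error $\eps$ and without any assumption on the rank or the conditioning of the input. A first algorithm uses $O(dn^2(m+n)(d+n))$ flops in working precision. A second, randomized, algorithm uses an expected number of $d^{3/2}(m+n+\log(d/\eps))^{O(1)}$ bit operations. It also returns polynomial vectors that are close to a right minimal basis and to a maximal set of root polynomials at $0$ of one nearby matrix of degree at most $d$. If the input has numerically full column rank on the unit circle, the exponent $3/2$ drops to $1$.
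\end{abstract}

\textbf{Keywords:} Root polynomial, minimal basis, polynomial matrix, staircase algorithm, Schur algorithm, backward stability

\textbf{MSC:} 15A21, 15A22, 65F15, 65G50, 65Y20

\section{Introduction}

The null space of a polynomial matrix
\[ P(\la)=P_0+P_1\la+\dots+P_d\la^d\in\C[\la]^{m\times n} \]
is described by a minimal basis \cite{For}, and its structure at an eigenvalue by a maximal set of root polynomials \cite{DN}. Noferini and Van Dooren \cite{NV} showed how to obtain both from the staircase form of a pencil \cite{vd79}, and they treated higher degrees by linearization. They left two subjects for future work: algorithms that act on $P$ itself, and the stability of the whole computation.

A linearization has about $nd$ columns, so the cost of this approach is cubic in $d$. As far as we know, the same holds for all methods that have been proved backward stable for arbitrary $P$ \cite{BV,DLPV,EV,VD}. The faster methods solve other problems or have weaker guarantees. The eigenvalues of a regular $P$ can be computed stably in $O(d^2n^3)$ flops \cite{AMRVW}, but that algorithm makes no rank decisions. Methods based on Toeplitz matrices \cite{vdv,ZH} control residuals, and a small residual does not by itself provide a nearby matrix of the same degree. For $P=[\,p\;\;q\,]$, where the task is to find the degree of $\gcd(p,q)$, there are quadratic methods whose cost depends on look-ahead steps \cite{BL98} or whose error depends on growth factors \cite{BB}. Exact algorithms \cite{BL94,ZLS} use nearly linearly many arithmetic operations, but they have no tolerance, and the length of their numbers grows with $d$.

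We ask how fast the staircase algorithm can be run if none of its guarantees is given up. Let $\tau$ be the tolerance for the rank decisions and $\eps$ the backward error allowed in each of them, subject to \eqref{eq:par} below. We prove the following.
\begin{enumerate}
\item For every $P$, the right minimal indices and the partial multiplicities at $0$ can be computed in $O(dn^2(m+n)(d+n))$ flops in ordinary floating point arithmetic (Theorem \ref{thm:quad}).
\item For every $P$, they can be computed by a Las Vegas algorithm in $d^{3/2}(m+n+\log(d/\eps))^{O(1)}$ expected bit operations. This algorithm also computes a minimal basis and a maximal set of root polynomials, with a mixed forward-backward error bound (Theorem \ref{thm:main}).
\item If $\sigma_n(P(\la))\ge 4n(d+1)\tau$ on the unit circle, the second algorithm needs no random numbers and its cost is nearly linear in $d$ (Theorem \ref{thm:main}).
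\end{enumerate}
In particular, the Euclidean algorithm has a backward stable analogue of subquadratic bit complexity. As in \cite{NV}, we treat the right structure at $\la_0=0$. For another point, $P$ must be given by its expansion about that point, and errors refer to those coefficients.

Several of our tools are known. The first algorithm uses core chasing, as developed for unitary plus low rank matrices in \cite{AMRVW,BDG}. The second uses the $J$-unitary factors of the generalized Schur algorithm \cite{KS}, their link with lossless systems and staircase forms \cite{PHO}, and the doubling scheme of \cite{AG,BL94}. The obstacle is that a product of these factors may grow exponentially in $d$, and the precision needed to absorb this would cancel the gain from doubling. Our main new observation is that a Krylov determinant controls the growth. If each deflated subspace is moved at random by less than $\eps$, then about $n\sqrt d\log(1/\eps)$ bits are lost at most, whatever the input and whatever the rank decisions.

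The paper is organized in the following way. Section \ref{sec:back} defines what the algorithms must compute and translates this into a backward error on $P$. Section \ref{sec:quad} gives the quadratic algorithm. Section \ref{sec:schur} writes the staircase as a product of $J$-unitary factors, and Section \ref{sec:growth} bounds that product. Section \ref{sec:vec} extracts the polynomial vectors, and Section \ref{sec:concl} discusses what remains open.

\section{Background and definitions}\label{sec:back}

We write $\|\cdot\|$ for the spectral norm and $\pi_{\mathcal S}$ for the orthogonal projector on a subspace $\mathcal S$, with $\pi^\perp_{\mathcal S}=I-\pi_{\mathcal S}$. The distance between two subspaces is that between their projectors. For a Laurent polynomial vector $f$, $\|f\|_2$ is the Euclidean norm of its coefficients. For a Laurent polynomial matrix, $\|f\|_2=\max_{\|v\|=1}\|fv\|_2$ and $\|f\|_\infty=\max_{|\la|=1}\|f(\la)\|$. We put $\|P\|=\|[P_0\;\cdots\;P_d]\|$ and assume $d\ge1$ and $\|P\|\le1$.

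\subsection{Root polynomials, Wong sequences and the companion pencil}

A right minimal basis of $P$ is a polynomial basis of its right null space with least sum of degrees. These degrees are the right minimal indices. A root polynomial of order $k\ge1$ at $0$ is a polynomial vector $x$ such that $Px$ vanishes at $0$ to order exactly $k$ and $x(0)$ is not in the span of the values at $0$ of a minimal basis. We use two known facts.

\begin{itemize}
\item[(F1)] \cite[Section 4]{DN} Let $k_1,\dots,k_r$ be the nonzero partial multiplicities of $P$ at $0$. Suppose that $Px_j\equiv0 \bmod \la^{k_j}$, and that the vectors $x_j(0)$ complete the values at $0$ of a minimal basis to a basis of $\ker P(0)$. Then $x_1,\dots,x_r$ is a maximal set of root polynomials, of orders $k_1,\dots,k_r$.
\item[(F2)] \cite{vd79,NV} The Wong sequences of a pencil $L_0+\la L_1$ are $\U_0=\{0\}$, $\V_i=\{v: L_0v\in\U_{i-1}\}$ and $\U_i=L_1\V_i$. Let $t_i$ and $s_i$ be the increments of $\dim\V_i$ and $\dim\U_i$, with $\V_0=\{0\}$. Then the pencil has $t_i-s_i$ right minimal indices equal to $i-1$, and $s_i-t_{i+1}$ partial multiplicities at $0$ equal to $i$.
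\end{itemize}

Let $N=nd$ and $M=N+n$, and split $\C^M=\C^n\oplus\C^N$. The companion pencil of $P$ is
\[ L(\la)=\begin{bmatrix}\la Z-Y\\ \Gamma\end{bmatrix},\qquad Z=[\,I_N\;\;0\,],\quad Y=[\,0\;\;I_N\,],\quad \Gamma=[P_0\;\cdots\;P_d]. \]
Put $\Lambda(\la)=[I_n\;\;\la I_n\;\cdots\;\la^dI_n]^T$. The solutions of $Lz=0$ are the vectors $z=\Lambda x$ with $Px=0$, and the same holds modulo any power of $\la$. Hence $x\mapsto\Lambda x$ matches the minimal bases and the maximal sets of $P$ and $L$. The nonzero partial multiplicities at $0$ agree, and the right minimal indices of $L$ exceed those of $P$ by $d$.

\subsection{Numerical staircases}

Backward stability alone would be an empty requirement, since the generic structure is arbitrarily close to every input. We require each rank decision to be the correct one for nearby data. Fix $\tau$ and $\eps>0$ with
\begin{equation}\label{eq:par}
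4M\eps\le\tau\le\frac1{32\,d^2\sqrt M},\qquad\text{and put}\quad \tau_i=\tau-2(i-1)\eps .
\end{equation}
Then $\tau/2\le\tau_i\le\tau$ for $i\le M+1$. The slow decrease prevents rounding errors from reversing an earlier decision.

\begin{definition}\label{def:stair}
An $\eps$-staircase of $P$ consists of subspaces $\V_i\subset\C^M$ and $\U_i\subset\C^N$ built as follows from $\V_0=\{0\}$ and $\U_0=\{0\}$. At stage $i$, take any $Z_i,\Gamma_i$ with $\|Z_i-Z\|\le\eps$ and $\|\Gamma_i-\Gamma\|\le\eps$, and put $\I_i=(\C^n\oplus\U_{i-1})\ominus\V_{i-1}$.
\begin{enumerate}
\item Let $\X_i$ be spanned by the right singular vectors of $\Gamma_i|_{\I_i}$ with singular value at most $\tau_i$, the kernel included. If $\X_i=\{0\}$, stop. Otherwise put $\V_i=\V_{i-1}\oplus\X_i$.
\item Obtain $\U_i$ by adding to $\U_{i-1}$ the left singular vectors of $\pi^\perp_{\U_{i-1}}Z_i|_{\X_i}$ with singular value larger than $\tau_i$.
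\end{enumerate}
We write $t_i=\dim\X_i$ and $s_i=\dim\U_i-\dim\U_{i-1}$. We denote by $\theta\le\tau$ the largest singular value that is at most its threshold $\tau_i$ in one of these steps, or $0$ if there is none.
\end{definition}

For $\eps=0$ this is the staircase algorithm for $L$, in the version that preserves the identity block of $Y$ \cite{EV}. Since $\sum t_i\le M$, there are at most $M+1$ stages.

The next lemma is a special case of the analysis in \cite{DLPV}. We include its short proof.

\begin{lemma}\label{lem:comp}
Let $\tilde L$ be obtained from $L$ by replacing $Z,\Gamma$ with $\tilde Z,\tilde\Gamma$, where $\|\tilde\Gamma\|\le1$ and $\|\tilde Z-Z\|,\|\tilde\Gamma-\Gamma\|\le\delta\le1/(8d^2)$. There is an invertible $T$ with $\|T\Lambda-\Lambda\|_\infty\le4d^2\delta$ such that $\tilde LT$ is, up to a constant invertible row transformation, the companion pencil of $\tilde P=\tilde\Gamma T\Lambda$. Moreover $\|\tilde P-P\|\le5d^2\delta$.
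\end{lemma}

\begin{proof}
Consider the polynomial vectors $z$ of degree at most $d$ for which the first $n$ entries of $z(0)$ vanish. On these, $z\mapsto(\la Z-Y)z$ is a direct sum of square bidiagonal systems of order at most $d$, each solved by partial sums. It is therefore a bijection onto the vectors of degree at most $d+1$, and its inverse has norm at most $d$. With $\tilde Z$ in place of $Z$, the inverse has norm at most $2d$.

Hence the null vectors of $\la\tilde Z-Y$ of degree at most $d$ are the vectors $\tilde\Lambda v$, $v\in\C^n$, where $\|\tilde\Lambda-\Lambda\|_2\le2d\delta\sqrt{d+1}$ and the first block of $\tilde\Lambda(0)$ is $I_n$. No nonzero one vanishes at $0$, so none has degree less than $d$. Thus $\la\tilde Z-Y$ has $n$ right minimal indices equal to $d$, and their Kronecker blocks fill the whole pencil. It is strictly equivalent to $\la Z-Y$, and we can choose the column transformation $T$ so that $T\Lambda=\tilde\Lambda$. The bounds follow from $\|\tilde\Lambda-\Lambda\|_\infty\le 2d(d+1)\delta$.
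\end{proof}

\begin{proposition}\label{prop:cert}
Consider an $\eps$-staircase that stops at stage $k+1$. Put $\delta=2\sqrt M(\theta+\eps)$ and $\tilde\Gamma=\Gamma\pi^\perp_{\V_k}$. There is a matrix $\tilde Z$ with
\begin{equation}\label{eq:Zt}
\|\tilde Z-Z\|\le\delta,\qquad \tilde Z\V_i=\U_i\quad(1\le i\le k).
\end{equation}
For every such $\tilde Z$, the matrix $\tilde P$ of Lemma \ref{lem:comp} has $t_i-s_i$ right minimal indices equal to $i-1-d$, and $s_i-t_{i+1}$ partial multiplicities at $0$ equal to $i$. It has degree at most $d$, and
\begin{equation}\label{eq:back}
\|\tilde P-P\|\le10\,d^2\sqrt M\,(\theta+\eps).
\end{equation}
\end{proposition}

\begin{proof}
Take $\tilde Z=\pi_{\U_i}Z_i$ on $\X_i$ and $\tilde Z=Z$ on $\V_k^\perp$. On each of the mutually orthogonal spaces $\X_i$, both $\tilde Z-Z$ and $\Gamma$ have norm at most $\theta+\eps$. This gives \eqref{eq:Zt} and $\|\tilde\Gamma-\Gamma\|\le\delta$. By \eqref{eq:par}, $\delta\le1/(8d^2)$.

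By (F2) and Lemma \ref{lem:comp}, it remains to show that $(\C^n\oplus\U_i)\cap\ker\tilde\Gamma=\V_{i+1}$ for $0\le i\le k$, where $\V_{k+1}=\V_k$. One inclusion is clear. For $i=k$, equality holds because $\Gamma$ is injective on $\I_{k+1}$. Suppose that it holds for $i$, and let $w\in(\C^n\oplus\U_{i-1})\cap\ker\tilde\Gamma$ be a unit vector orthogonal to $\V_i$. Then $w\in\X_{i+1}$, so $\|\Gamma w\|\le\tau_{i+1}+\eps$. Also $w\in\I_i\ominus\X_i$, so $\|\Gamma w\|>\tau_i-\eps=\tau_{i+1}+\eps$. No such $w$ exists, and equality holds for $i-1$.
\end{proof}

\section{A quadratic algorithm in working precision}\label{sec:quad}

The staircase algorithm deletes rows and columns of $Z$. If it deletes a column whose norm is small but not zero, the rows of what remains are no longer orthonormal. We keep such a column instead, and mark it as \emph{retired}. The working matrix is then always of the form $[\,B\;\;A\,]$, with orthonormal rows, $A$ of some order $\nu$, and $B$ having exactly $n$ columns. We call the columns of $B$ \emph{inputs}, and those not retired \emph{active}. Changes of basis act on $A$ by unitary similarity, so that $Y$ is preserved. All column operations are also applied to $\Gamma$, which is stored in full.

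A \emph{core} $C_j$ is a unitary matrix that acts only on coordinates $j$ and $j+1$. The same symbol may denote different cores. A product $C_jC_{j+1}C_j$ can be rewritten as $C_{j+1}C_jC_{j+1}$ in $O(1)$ flops with an error $O(u)$, where $u$ is the unit roundoff. This is called a turnover \cite{AMRVW}. We store $[\,B\;\;A\,]$ as the last $\nu$ rows of
\begin{equation}\label{eq:cores}
U=Q_n\cdots Q_2Q_1,\qquad Q_l=C_lC_{l+1}\cdots C_{\nu+n-1}.
\end{equation}
Since $U$ has lower bandwidth $n$, the matrix $[\,B\;\;A\,]$ is upper trapezoidal. To represent $Z$, we take the first $N$ cores of each $Q_l$ to be transpositions and the others to be identities.

\begin{lemma}\label{lem:chase}
The format \eqref{eq:cores} can be restored in $O(d(m+n))$ flops after a core has been applied to two adjacent inputs. It is preserved, without arithmetic, when the first row and the first column of $[\,B\;\;A\,]$ are deleted.
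\end{lemma}

\begin{proof}
For $l\le j<\nu+n-1$, one turnover rewrites $Q_lC_j$ as $C_{j+1}Q_l$. For $j=\nu+n-1$, the core merges into $Q_l$. So a core $C_j$ applied to the right of $U$ either merges or emerges on the left as $C_{j+n}$. In the second case it acts on two rows of $[\,B\;\;A\,]$. A similarity removes it there and applies it to the right of $U$ and $\Gamma$. We repeat until it merges, which takes at most $M$ turnovers and $d+2$ rotations of $\Gamma$.

For the deletion, move the first core of each $Q_l$ to the left. This gives $U=(C_n\cdots C_1)\diag(1,U')$, with $U'$ again of the form \eqref{eq:cores}. The first factor does not affect the last $\nu-1$ rows, so we drop it.
\end{proof}

Stage $i$ is as follows. Compute the SVD of the active input columns of $\Gamma$, and select the $t_i$ right singular vectors with singular value at most $\tau_i$. Form the at most $n$ nonzero rows of $B$, which involve $O(n^2)$ cores. Compute the SVD of $B$ on the selected subspace, and split its right singular vectors into $V^1$, with the $s_i$ singular values above $\tau_i$, and $V^0$. With $O(nt_i)$ cores, make $V^1$ the first inputs and move $V^0$ to the retired inputs. Delete the first $s_i$ rows and columns. The first $s_i$ columns of $A$ thereby become active inputs, and $O(ns_i)$ transpositions move them in front of the retired ones.

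As usual, we count the SVD of a matrix with $n$ columns and at most $m+n$ rows as a backward stable operation of $O((m+n)n^2)$ flops.

\begin{theorem}\label{thm:quad}
There is a polynomial $p$ with the following property. If \eqref{eq:par} holds and $u\le\eps/(p(m,n)d^2)$, the algorithm above returns the numbers $t_i,s_i$ of an $\eps$-staircase of $P$. It uses $O(dn^2(m+n)(d+n))$ flops and $O(dn(m+n))$ storage. The computed indices are exact for a matrix $\tilde P$ of degree at most $d$ that satisfies \eqref{eq:back}.
\end{theorem}

\begin{proof}
Since $\sum t_i\le M$, a total of $O(nM)$ cores is applied to the inputs. By Lemma \ref{lem:chase} they cost $O(d^2n^2(m+n))$ flops. The other work is $O((m+n)n^2)$ flops in each of at most $M+1$ stages.

Each stored core is kept within $O(u)$ of an exactly unitary one. The exact versions of the cores applied to $\Gamma$ define orthonormal coordinates in $\C^M$ and $\C^N$. Let $\U_i$ be spanned by the deleted row coordinates, and $\V_i$ by the deleted and retired column coordinates. Then the active inputs span $\I_{i+1}$. There are $O(nM^2)$ turnovers and rotations. Their errors are not amplified by later unitary transformations or deletions. So the stored matrices always differ from the corresponding blocks of $Z$ and $\Gamma$ by at most $\eps_1=p_1(m,n)d^2u$, for a polynomial $p_1$, which we take large enough to cover the two SVDs as well.

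The first SVD now provides $\Gamma_i$. The second provides a perturbation of $B$ of size $O(\eps_1)$ for which $BV^1=U_1\Sigma_1$ and $BV^0=U_0\Sigma_0$, where $[U_1\;U_0]$ has orthonormal or zero columns and $\|\Sigma_0\|\le\tau_i<\sigma_{\min}(\Sigma_1)$. At the moment of deletion, $U_1\Sigma_1$ is $O(\eps_1)$ below row $s_i$, because the stored matrix is trapezoidal. So $\im U_1$ is within $O(\eps_1/\tau_i)$ of the span of the first $s_i$ coordinates, and $U_0\Sigma_0$ is $O(\eps_1)$ in the first $s_i$ rows. Set these two small blocks to zero, and move the singular values by $O(\eps_1)$, if necessary, to keep them on their side of $\tau_i$. This gives $Z_i$. The last claim is Proposition \ref{prop:cert}.
\end{proof}

\section{The staircase as a product of $J$-unitary factors}\label{sec:schur}

Each stage of the quadratic algorithm touches all the stored data. We now describe a stage by a single $2n\times2n$ factor of degree one in $\la^{-1}$, so that many stages can be applied at once by polynomial multiplication.

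\subsection{The factors}

For a Laurent polynomial $f=\sum f_l\la^l$, let $\langle f\rangle=f_0$, and let $[f]_-$ be the sum of the terms with $l<0$. Put $J=\diag(I_n,-I_n)$. Let $f$ and $g$ be matrices over $\C[\la^{-1}]$ with $2n$ rows, and write $f^u$ and $f^y$ for the upper and lower halves of $f$. Define
\[ \E f=\begin{bmatrix}f^u_0\\ \vdots\\ f^u_{-d}\end{bmatrix},\qquad \partial f=[\la^df^u-f^y]_-,\qquad (f,g)_J=\sum_lf_l^*Jg_l. \]
Then $\Gamma\E f=\langle Pf^u\rangle$ and $\E(\la^{-1}f)=\left[\begin{smallmatrix}0\\ Z\E f\end{smallmatrix}\right]$. The coefficients of $f^u$ that are missing from $\E f$ are those of $[\la^df^u]_-=[f^y]_-+\partial f$. Therefore
\begin{equation}\label{eq:energy}
\|(\E f)^*\E g-(f,g)_J-(f_0^y)^*g_0^y\|\le\|\partial f\|_2\|g\|_2+\|f\|_2\|\partial g\|_2.
\end{equation}

Let $X,G\in\C^{n\times s}$ with $X^*X=I$ and $\gamma=\|G\|<1$. Take Cholesky factorizations $E^*E=I-G^*G$ and $F^*F=I-GG^*$, and put
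\[ h=\begin{bmatrix}X\\ G\end{bmatrix}E^{-1},\qquad H(\la)=\begin{bmatrix}I-XX^*&XG^*F^{-1}\\0&F^{-1}\end{bmatrix}+\la^{-1}h\,[\,X^*\;\;0\,]. \]
Direct multiplication gives $h^*Jh=I$, $h^*J\langle H\rangle=0$, and $H^*JH=J$ on the unit circle. A $J$-unitary matrix and its inverse both have norm $a+\sqrt{a^2-1}$, where $a$ is the norm of either diagonal block. Hence
\begin{equation}\label{eq:normH}
\|H\|_\infty=(1+\gamma)/\sqrt{1-\gamma^2}.
\end{equation}

Given any sequence of pairs $(X_k,G_k)$, with $s_k$ columns each, define
\[ \Pi_k=H_1\cdots H_k=[\,\Pi_k'\;\;\Pi_k''\,],\qquad c_k=\Pi_{k-1}h_k, \]
where $\Pi_0=I$ and both blocks have $n$ columns. Define further
\[ \W_k=\im[\E c_1\;\cdots\;\E c_k],\quad \U_k=Z\W_k,\quad S_k=\pi^\perp_{\W_k}\E\Pi_k',\quad B_k=\pi^\perp_{\U_k}ZS_k. \]
The space $\W_k$ plays the role of the deleted columns of Section \ref{sec:quad}, and the columns of $S_k$ that of the $n$ inputs. The following relations are exact for every choice of the pairs, so they are not affected by rounding.

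\begin{lemma}\label{lem:exact}
\begin{enumerate}
\item[(a)] $\Pi_k'=\Pi_{k-1}'(I-X_kX_k^*)+\la^{-1}c_kX_k^*$.
\item[(b)] For every constant vector $v$, the coefficients of $[\Lambda(\Pi_kv)^u]_-$ lie in $\W_k$.
\item[(c)] $\im\E\Pi_k''\subset\W_k$, and $\W_k$ and $\im S_k$ lie in $\C^n\oplus\U_k$. Moreover
\[ \W_k=\W_{k-1}\oplus\im(S_{k-1}X_k),\qquad \pi^\perp_{\W_k}S_{k-1}=S_k(I-X_kX_k^*). \]
\item[(d)] $(c_j,c_j)_J=I$, and $(c_j,\Pi_k)_J=0$ for $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the first block column of $\Pi_k=\Pi_{k-1}H_k$.

We have $\la[\Pi_k]_-=\la[\Pi_{k-1}]_-\langle H_k\rangle+c_k[X_k^*\;\;0]$. By induction, the map $f\mapsto\la[f]_-$ sends the columns of $\Pi_k$ and of $c_1,\dots,c_k$ into the span of the columns of $c_1,\dots,c_k$. The coefficient of $\la^{-l}$ in $\Lambda f^u$ is obtained by applying this map $l$ times and then $\E$. This proves (b).

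From $c_kE_k=\Pi_{k-1}'X_k+\Pi_{k-1}''G_k$ we get $\Pi_k''F_k=c_kE_kG_k^*+\Pi_{k-1}''(I-G_kG_k^*)$. Since $\E\Pi_0''=0$, induction gives $\im\E\Pi_k''\subset\W_k$. Hence $\E c_kE_k\equiv S_{k-1}X_k$ modulo $\W_{k-1}$. Together with (a), this gives the rest of (c) by induction.

Multiplication by $\Pi_{j-1}$ preserves $(\cdot,\cdot)_J$. So $(c_j,c_j)_J=h_j^*Jh_j=I$ and $(c_j,\Pi_k)_J=h_j^*J\langle H_j\rangle\cdots\langle H_k\rangle=0$.
\end{proof}

All the data needed for the next stage are contained in one coefficient of one product. Write
\[ \G=\begin{bmatrix}\la^dI_n&-I_n\\ P&0\end{bmatrix},\qquad \langle\G\Pi_k\rangle=\begin{bmatrix}\Phi_k&\Psi_k\\ D_k&*\end{bmatrix},\qquad \Theta_k=-\Psi_k^{-1}\Phi_k,\qquad g_k=\Pi_k\begin{bmatrix}I\\ \Theta_k\end{bmatrix}. \]

\begin{lemma}\label{lem:approx}
Let $k\le M$ and $\kappa\ge1$. Suppose that $\|\Pi_j\|_\infty\le\kappa$ and $\|[\Phi_{j-1}\;\Psi_{j-1}]h_j\|\le\beta$ for $j\le k$, where $\beta\le(M\kappa)^{-c}$ for a large enough absolute constant $c$. Let $\approx$ denote equality up to $\beta(M\kappa)^{O(1)}$. Then $\|\Psi_k^{-1}\|\le4\kappa$, the matrix $\Xi=Z[\E c_1\;\cdots\;\E c_k]$ satisfies $\Xi^*\Xi\approx I$, and
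\[ S_k\approx\E\Pi_k',\quad S_k^*S_k\approx I,\quad \Gamma S_k\approx D_k,\quad \pi_{\U_k}Z\E g_k\approx0,\quad B_k^*B_k\approx I-\Theta_k^*\Theta_k. \]
In particular $\im S_k=(\C^n\oplus\U_k)\ominus\W_k$.
\end{lemma}

\begin{proof}
We have $\partial\Pi_k=(\partial\Pi_{k-1})H_k+\la^{-1}[\Phi_{k-1}\;\Psi_{k-1}]h_k[X_k^*\;\;0]$. The products $\Pi_j^{-1}\Pi_k$ have norm at most $\kappa^2$ on the unit circle, so $\|\partial\Pi_k\|_2\le M\kappa^2\beta$. Since $\la^{-1}c_j=\Pi_j'X_j$, we also have $\|c_j\|_2\le\kappa$, $\partial(\la^{-1}c_j)\approx0$ and $\partial c_j\approx0$.

Applying \eqref{eq:energy} and Lemma \ref{lem:exact}(d) to the matrices $\la^{-1}c_j$ gives $\Xi^*\Xi\approx I$. Thus $\dim\W_k=\dim\U_k$, and $[\E c_1\;\cdots\;\E c_k]$ has no singular value below $1/2$. By Lemma \ref{lem:exact}(a), the lower half of $\langle\Pi_k'\rangle$ is zero. So \eqref{eq:energy} gives $(\E\Pi_k')^*\E\Pi_k'\approx I$ and $(\E c_j)^*\E\Pi_k'\approx0$. Since $D_k=\Gamma\E\Pi_k'$, the claims on $S_k$ follow, the last one by counting dimensions.

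Let $y$ be a unit vector and $f=\la^{-1}\Pi_k''y$. Then $(f,f)_J=-1$ and $\|\partial f\|_2\le\|\partial\Pi_k\|_2+\|\Psi_ky\|$. By \eqref{eq:energy}, $1\le2\kappa\|\partial f\|_2$, and so $\|\Psi_ky\|\ge1/(4\kappa)$. Hence $\|\Theta_k\|\le8\kappa^2$ and $\partial(\la^{-1}g_k)\approx0$. Applying \eqref{eq:energy} once more, we get
\[ (Z\E g_k)^*Z\E g_k\approx I-\Theta_k^*\Theta_k,\qquad \Xi^*Z\E g_k\approx0. \]
Finally, $\E g_k\equiv S_k$ modulo $\W_k$, so that $\pi^\perp_{\U_k}Z\E g_k=B_k$.
\end{proof}

\subsection{The algorithm and its complexity}

Put $\eta=\eps^2M^{-c}$ for a large absolute constant $c$. The algorithm keeps a matrix $\hat R_k$ of retired directions, which is initially empty. Stage $k$ receives an approximation of $\langle\G\Pi_{k-1}\rangle$ and proceeds as follows.
\begin{enumerate}
\item Compute the SVD of $D_{k-1}$ on $(\im\hat R_{k-1})^\perp$. Select the $t_k$ right singular vectors with singular value at most $\tau_k$, and stop if there are none.
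\item Diagonalize the compression of $I-\Theta_{k-1}^*\Theta_{k-1}$ to their span. Let $V_k^1$ hold the $s_k$ eigenvectors with eigenvalue above $\tau_k^2$, and $V_k^0$ the others. Put $\hat R_k=[\hat R_{k-1}\;\;V_k^0]$.
\item Add to each entry of $V_k^1$ an independent number, uniform in $\{\eta j/(2N):1\le j\le2N\}$. Let $X_k$ be the Gram--Schmidt orthonormalization of the result, and let $G_k$ be the computed value of $\Theta_{k-1}X_k$.
\end{enumerate}
Steps 1 and 2 are done with backward error and loss of orthogonality at most $\eta^2$. With Jacobi's method, for instance, their cost is polynomial in $m$, $n$ and $\log(1/\eps)$. The symbols $X_k$, $H_k$ and $\Pi_k$ denote the exact matrices determined by the stored numbers. The algorithm holds approximations of them with $b$ bits after the binary point.

The stages are scheduled by doubling. To perform $l$ stages, where $l>1$ is a power of two, we need the first $l$ coefficients of the current matrix $\G$. We perform $l/2$ stages recursively and obtain the product $\Pi$ of their factors. We then compute the coefficients of $\G\Pi$ of degrees $0,\dots,l/2-1$ and use them for the other $l/2$ stages. We return the product of all $l$ factors. Negative powers of $\G\Pi$ can be dropped because no factor contains a positive power. Each polynomial product is computed exactly by fast integer multiplication and then rounded.

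\begin{proposition}\label{prop:alg}
Let $\kappa\ge1$ and $b=\lceil c'\log M\cdot\log(mM\kappa/\eps)\rceil$, with $c'$ a large absolute constant. As long as $\|\Pi_j\|_\infty\le\kappa$, Lemma \ref{lem:approx} applies, with all its errors below $\eta^2$. If this bound holds for all $j<k$, then the spaces $\U_j$ and
\[ \V_j=\V_{j-1}+\im\big(S_{j-1}[V_j^0\;\;X_j]\big),\qquad j\le k, \]
form the first $k$ stages of an $\eps$-staircase, and $1-\|G_k\|^2\ge\tau^2/9$. If it holds throughout, the algorithm uses $d\,b\,(m+n+\log(b/\eps))^{O(1)}$ bit operations.
\end{proposition}

\begin{proof}
The recursion has $O(\log M)$ levels. At each level we multiply matrices of size $O(m+n)$ whose entries are polynomials of total length $O(M)$ with $O(b)$-bit coefficients. Since $\log M\le\log(1/\eps)$, this gives the cost.

Every product of consecutive factors has norm at most $\kappa^2$. So each level multiplies the errors by at most $(mM\kappa)^{O(1)}$, and $\langle\G\Pi_{k-1}\rangle$ is obtained with error $\beta_0=2^{-b}(mM\kappa)^{O(\log M)}$. Suppose that Lemma \ref{lem:approx} applies to $k-1$. Then $G_k=\Theta_{k-1}X_k$ up to $\beta_0(M\kappa)^{O(1)}$. Step 2 gives $\|E_k^{-1}\|\le3/\tau$. Therefore
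\[ \|[\Phi_{k-1}\;\Psi_{k-1}]h_k\|=\|\Psi_{k-1}(G_k-\Theta_{k-1}X_k)E_k^{-1}\|\le\beta_0(M\kappa)^{O(1)}/\tau. \]
This bound does not grow with $k$, which proves the first claim by induction.

We now check Definition \ref{def:stair} at stage $k$. Call two objects \emph{close} if their distance is at most $\eta M^{O(1)}$. By Lemma \ref{lem:exact}(c),
\begin{equation}\label{eq:R}
\V_j=\W_j\oplus\im(S_jR_j),\qquad\text{where}\quad R_j=(I-X_jX_j^*)[R_{j-1}\;\;V_j^0].
\end{equation}
We have $\|R_j-\hat R_j\|\le\|R_{j-1}-\hat R_{j-1}\|+\|X_j^*\hat R_j\|$, and $X_j$ is close to $V_j^1$. So $R_j$ is close to $\hat R_j$. By Lemma \ref{lem:approx}, $\I_k$ is then close to $S_{k-1}(\im\hat R_{k-1})^\perp$, and $\X_k=\V_k\ominus\V_{k-1}$ is close to $\im S_{k-1}[V_k^0\;V_k^1]$. Hence there is an isometry from $(\im\hat R_{k-1})^\perp$ onto $\I_k$ that is close to $S_{k-1}$ and maps the subspace selected in Step 1 onto $\X_k$. Transporting the SVD of Step 1 by this isometry gives $\Gamma_k$, which is close to $\Gamma$ because $\Gamma S_{k-1}\approx D_{k-1}$.

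The Gram matrix of $C=B_{k-1}[V_k^0\;V_k^1]$ is within $\zeta=\eta^2M^{O(1)}$ of the diagonal matrix $\Sigma^2$ of the eigenvalues in Step 2, with negative ones replaced by $0$. Set to zero the columns of $C$ whose eigenvalue is at most $2\zeta$. Replace the others, $C_1$, by $U_1\Sigma_1$, where $U_1$ is the isometric polar factor of $C_1\Sigma_1^{-1}$. This changes $C$ by $O(\sqrt\zeta)$ and gives orthogonal columns whose norms lie on the correct side of $\tau_k$. The span of the $s_k$ long columns is within $\eta M^{O(1)}/\tau$ of $\im(B_{k-1}X_k)=\U_k\ominus\U_{k-1}$. A rotation of $\U_{k-1}^\perp$ of that size makes the two spaces equal. This gives $Z_k$, with $\|Z_k-Z\|\le\eta M^{O(1)}/\tau\le\eps$.
\end{proof}

\section{Bounding the growth}\label{sec:growth}

Formula \eqref{eq:normH} alone gives $\log\kappa=O(N\log(1/\tau))$, and with it a cost that is quadratic in $d$. In this section we improve that bound.

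\subsection{Arbitrary polynomial matrices}

Let $[\,B\;\;A\,]$ have norm at most $1$, with $\nu$ rows and $n$ inputs. For a unitary $V=[v_1\;\cdots\;v_n]$, let $\K(V)$ consist of the first $\nu$ columns of $[BV\;\;ABV\;\;A^2BV\;\cdots]$. Put $\mu=\max_V|\det\K(V)|$, with $\mu=1$ if $\nu=0$. By Hadamard's inequality, $\mu\le1$. Write $\nu=pn+q$ with $0\le q<n$. Since $|\det V|=1$,
\begin{equation}\label{eq:omega}
|\det\K(V)|=|\omega(v_1,\dots,v_q)|,\qquad \omega(v_1,\dots,v_q)=\det[B\;\cdots\;A^{p-1}B\;\;A^pBv_1\;\cdots\;A^pBv_q].
\end{equation}
The form $\omega$ is alternating and linear in each argument. So a slightly random choice of $V$ loses little of $\mu$. On the other hand, a factor of large norm increases $\mu$ by a high power, as we show next.

\begin{lemma}\label{lem:krylov}
Suppose that $B[v_1\;\cdots\;v_s]$ has full column rank and smallest singular value $e$. Delete the inputs $v_1,\dots,v_s$ and the rows corresponding to $\im B[v_1\;\cdots\;v_s]$, and turn the corresponding $s$ columns of $A$ into inputs. The resulting matrix has $\nu'=\nu-s$ rows, and its value $\mu'$ satisfies
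\[ \mu'\ge e^{-(\nu'+1)/n}\,|\det\K(V)|. \]
\end{lemma}

\begin{proof}
By a unitary similarity on $A$, make $[\,BV\;\;A\,]$ upper trapezoidal, with diagonal entries $z_1,\dots,z_\nu$. Then $\K(V)$ is upper triangular, and its $j$th diagonal entry is $z_jz_{j-n}z_{j-2n}\cdots$. Hence
\[ |\det\K(V)|=\prod_{j=1}^\nu|z_j|^{\lceil(\nu-j+1)/n\rceil}. \]
The new matrix is obtained by deleting the first $s$ rows and columns. The same formula shows that the product over $j>s$ is one of the determinants defining $\mu'$. For $j\le s$ the exponents are at least $(\nu'+1)/n$ and $|z_j|\le1$. Finally $|z_1\cdots z_s|$ is the product of the singular values of $B[v_1\;\cdots\;v_s]$, so it is at most $e$.
\end{proof}

Put $\alpha=\eta/(8N\sqrt n)$ and $\ell=\log(2/\alpha)=O(\log(1/\eps))$.

\begin{proposition}\label{prop:growth}
Run the algorithm with $\log\kappa=5n\sqrt d\,\ell+2$. For every $P$, with probability at least $1/2$,
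\[ \sum_k\log\|H_k\|_\infty\le5n\sqrt d\,\ell. \]
\end{proposition}

\begin{proof}
We prove the bound for the partial sums by induction, so that Proposition \ref{prop:alg} applies at each stage. Stages with $s_k=0$ have $H_k=I$ and are ignored.

Consider $\pi^\perp_{\U_k}Z$ on $\W_k^\perp=\im S_k\oplus(\{0\}\oplus\U_k^\perp)$. This is a matrix $[\,B\;\;A\,]$ with $\nu_k=N-\dim\U_k$ rows and input space $\im S_k$. Let $\mu_k$ be its value. Then $\mu_0=1$, since $\K(I)=I$ for $Z$. By Lemma \ref{lem:exact}(c), stage $k$ is the deletion in Lemma \ref{lem:krylov}, for the subspace $\im(S_{k-1}X_k)$.

Let $\omega'$ be the form \eqref{eq:omega} before stage $k$, composed with $S_{k-1}$ in each argument. Let $x_1,x_2,\dots$ be the columns of $X_k$. For $l\le\min(s_k,q)$, let $a_l$ be the maximum of $|\omega'(x_1,\dots,x_l,v_{l+1},\dots,v_q)|$ over unit vectors $v_j$. Fix maximizing vectors for $a_{l-1}$ and let the $l$th argument vary. This gives a linear functional of norm $a_{l-1}$, which vanishes on $x_1,\dots,x_{l-1}$ and is determined before the $l$th column is perturbed. One of its coefficients has modulus at least $a_{l-1}/\sqrt n$. As the corresponding random number runs through its $2N$ values, the values of the functional on the perturbed column are spaced by at least $4\alpha a_{l-1}$. At most one of them has modulus below $2\alpha a_{l-1}$. Gram--Schmidt divides by a number that is at most $2$. Hence $a_l\ge\alpha a_{l-1}$, except with probability $1/(2N)$.

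There are at most $N$ columns in all. So with probability at least $1/2$ no exception occurs, and we assume this from now on. Since $S_{k-1}^*S_{k-1}$ is within $\eta^2$ of $I$, passing between $\omega'$ and $\omega$ and orthonormalizing costs less than a factor $2$. Lemma \ref{lem:krylov} then gives
\[ \mu_k\ge\tfrac12\,\alpha^{s_k}\,e_k^{-(\nu_k+1)/n}\,\mu_{k-1}, \]
where $e_k$ is the number $e$ of that lemma. As $\mu_k\le1=\mu_0$ and $\sum s_k\le N$, we obtain
\[ \sum_k(\nu_k+1)\log(1/e_k)\le nN\ell. \]

Put $\gamma_k=\|G_k\|$ and $\ell_k=-\frac12\log(1-\gamma_k^2)$. By Lemma \ref{lem:approx}, $1-\gamma_k^2=e_k^2+O(\eta^2)$. By Proposition \ref{prop:alg}, $\ell_k\le\log(3/\tau)\le\ell$. Therefore
\begin{equation}\label{eq:weighted}
\sum_k(\nu_k+1)\ell_k\le2n^2d\,\ell .
\end{equation}
The weights $\nu_k+1$ are distinct integers between $1$ and $N$. At most $n\sqrt d$ of them are at most $n\sqrt d$, and we use \eqref{eq:weighted} for the others. This gives $\sum\ell_k\le3n\sqrt d\,\ell$. Since $\gamma_k^2\le2\ell_k$, the Cauchy--Schwarz inequality and \eqref{eq:weighted} give
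\[ \sum_k\gamma_k\le\big(4n^2d\,\ell\,(1+\log N)\big)^{1/2}\le2n\sqrt d\,\ell. \]
By \eqref{eq:normH}, $\log\|H_k\|_\infty\le\gamma_k+\ell_k$, and the proof is complete.
\end{proof}

\subsection{Full column rank on the unit circle}

\begin{proposition}\label{prop:reg}
Suppose that $m\ge n$ and $\sigma_n(P(\la))\ge4M\tau$ for $|\la|=1$. Run the algorithm with $\kappa=24/\tau^2$, with or without the random perturbation. Then $\|\Pi_k\|_\infty\le4/\tau$ for all $k$.
\end{proposition}

\begin{proof}
Suppose that the claim holds below $k$. Since $\|H_k\|_\infty\le6/\tau$, we have $\|\Pi_k\|_\infty\le\kappa$, and Proposition \ref{prop:alg} applies. In particular $\|\Gamma\pi_{\W_k}\|\le\|\Gamma\pi_{\V_k}\|\le2\sqrt M\tau$.

Let $f=\Pi_k'x$ for a unit vector $x$. By Lemma \ref{lem:exact}(b),
\[ \|[Pf^u]_-\|_2\le2\sqrt M\tau\,\|\Lambda f^u\|_2\le2M\tau\|f^u\|_2. \]
The other coefficients of $Pf^u$ depend only on $\E f$, and their norm is at most $\|P\|_\infty\|\E f\|\le2\sqrt M$. Since $\|Pf^u\|_2\ge4M\tau\|f^u\|_2$, we get $\|f^u\|_2\le1/(\sqrt M\tau)$, and so $\|f^u\|_\infty\le2/\tau$. The norm of a $J$-unitary matrix is at most twice that of its leading block.
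\end{proof}

\section{Extracting the minimal basis and the root polynomials}\label{sec:vec}

Suppose that the algorithm has stopped at stage $k+1$, and that $\|\Pi_j\|_\infty\le\kappa$ for all $j\le k$. For $1\le i\le k$, consider the $s_i\times t_{i+1}$ matrix $A_i=X_i^*[V_{i+1}^0\;\;X_{i+1}]$.

We claim that $\|A_iv\|\ge\eps\|v\|/4$ for all $v$. Let $x$ be a unit vector in $\im[V_{i+1}^0\;\;X_{i+1}]$ and put $\sigma=\|X_i^*x\|$. The following estimates hold up to $\eta M^{O(1)}$. Since $x$ is orthogonal to $\hat R_i$, it is within $\sigma$ of the span of the singular vectors not selected at stage $i$. So $\|D_{i-1}x\|\ge\tau_i-\sigma$. By Lemma \ref{lem:exact}(a), $\|D_ix-D_{i-1}x\|\le2\sigma$. Since $\|D_ix\|\le\tau_{i+1}=\tau_i-2\eps$, we get $3\sigma\ge2\eps$, which proves the claim.

We can therefore compute a matrix $T_i$ with nearly orthonormal columns such that $[A_i\;\;T_i]$ is invertible. The algorithm returns the columns of
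\begin{equation}\label{eq:vectors}
\la^{i-1}g_{i-1}^uV_i^0\quad\text{(null vectors)},\qquad \la^{i-1}c_i^uT_i\quad\text{(root polynomials of order $i$)},
\end{equation}
for $1\le i\le k$. These are $t_1\le n$ vectors in all, so at most $n$ further products of factors are needed.

\begin{proposition}\label{prop:vec}
The matrix $\tilde Z$ in Proposition \ref{prop:cert} can be chosen so that $\tilde P$ has a right minimal basis and a maximal set of root polynomials at $0$ with the following property. Each of their vectors $x$ and the corresponding computed vector $\hat x$ in \eqref{eq:vectors} satisfy
\begin{equation}\label{eq:fwd}
\|\hat x-x\|_2\le10\,d^2\sqrt M\,(\theta+\eps)\,\|x\|_2.
\end{equation}
\end{proposition}

\begin{proof}
Put $r_i=S_{i-1}V_i^0$. Define $\tilde Z=Z$ on $\W_k$ and on $\V_k^\perp$, and $\tilde Zr_i=\pi_{\U_{i-1}}Zr_i$. By Lemma \ref{lem:exact}(c), $\pi^\perp_{\W_k}[r_1\;\cdots\;r_k]=S_kR_k$, and this matrix has nearly orthonormal columns. Also $\|(Z-\tilde Z)r_i\|=\|B_{i-1}V_i^0\|\le\theta+\eps$. So $\tilde Z$ is well defined by \eqref{eq:R}, and it satisfies \eqref{eq:Zt}.

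Let $f$ be a constant linear combination of columns of $\Pi_0,\dots,\Pi_k$, and put $z_f=[\Lambda f^u]_-+\E f$. This is the part of $\Lambda f^u$ without positive powers, so $(\la Z-Y)z_f=\la Z\E f$. By Lemma \ref{lem:exact}(b), the coefficients of $[z_f]_-$ lie in $\W_k$, where $\tilde Z=Z$ and $\tilde\Gamma=0$. Hence
\begin{equation}\label{eq:Lz}
\tilde Lz_f=\begin{bmatrix}\la\tilde Z\E f\\ \tilde\Gamma\E f\end{bmatrix}.
\end{equation}

\emph{Null vectors.} Take $f=g_{i-1}V_i^0-\sum_{j<i}c_jy_j$, with constant matrices $y_j$ chosen so that $\pi_{\U_{i-1}}Z\E f=0$. By Lemma \ref{lem:approx}, the correction is $\approx0$. Since $\E f\equiv r_i$ modulo $\W_{i-1}$, the right side of \eqref{eq:Lz} vanishes. So $\la^{i-1}z_f$ consists of $t_i-s_i$ polynomial null vectors of $\tilde L$ of degree $i-1$. Their leading coefficients, taken over all $i$, are linearly independent. Their degrees are the right minimal indices of $\tilde L$, so they form a minimal basis.

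\emph{Root polynomials.} Take $f=\la^{-1}c_iT_i=\Pi_i'X_iT_i$. Then $\la^iz_f$ is a polynomial, and $\tilde L\la^iz_f\equiv0\bmod\la^i$ by \eqref{eq:Lz}. This gives $s_i-t_{i+1}$ vectors, one for each partial multiplicity equal to $i$.

\emph{Values at $0$.} For all these vectors, only the first $n$ entries can be nonzero at $0$. Let $\Omega_i$ be the coefficient of $\la^{1-i}$ in $c_i^u$. The coefficient of $\la^{-i}$ in $\Pi_i^u$ is $[\Omega_iX_i^*\;\;0]$, so
\[ \Omega_1=X_1E_1^{-1},\qquad \Omega_{i+1}=\Omega_iX_i^*X_{i+1}E_{i+1}^{-1}. \]
The root polynomials of order $i$ have values $\Omega_iT_i$. The null vectors of stage $i+1$ have values $\Omega_iX_i^*V_{i+1}^0$, and those of stage $1$ have values $V_1^0$. Since $[A_i\;\;T_i]$ is invertible, downward induction shows the following: the values of the root polynomials of order at least $i$ and of the null vectors of stages after $i$ form $\Omega_i$ times an invertible matrix. For $i=1$ we conclude that all $t_1$ values are linearly independent. They are thus a basis of $\ker\tilde L(0)$, and the root polynomials are a maximal set by (F1).

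\emph{Return to $\tilde P$.} By Lemma \ref{lem:comp}, these vectors have the form $T\Lambda x$, where the $x$ form a minimal basis and a maximal set of $\tilde P$. For a root polynomial of order $i$, this identity is read modulo $\la^i$ and we take $\deg x<i$. The first $n$ entries $\bar x$ of such a vector satisfy $\|\bar x-x\|_2\le4d^2\delta\|x\|_2$. Moreover $\|\bar x\|_2\ge1/2$, since the columns of $\E f$ have norm at least $1/2$, and hence $\|x\|_2\ge1/3$. Finally $\|\hat x-\bar x\|_2\le\eta$. Since $\delta=2\sqrt M(\theta+\eps)$, this gives \eqref{eq:fwd}.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $P\in\C[\la]^{m\times n}$ have degree at most $d$ and $\|P\|\le1$, with coefficients given as binary fractions, and let $\tau$ and $\eps$ satisfy \eqref{eq:par}. There is a Las Vegas algorithm that uses an expected number of
\[ d^{3/2}\,\big(m+n+\log(d/\eps)\big)^{O(1)} \]
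bit operations and returns the numbers $t_i,s_i$ of an $\eps$-staircase of $P$, together with $t_1$ polynomial vectors. There is one matrix $\tilde P$ of degree at most $d$ such that:
\begin{enumerate}
\item $\|\tilde P-P\|\le10\,d^2\sqrt{n(d+1)}\,(\theta+\eps)$;
\item $\tilde P$ has exactly $t_i-s_i$ right minimal indices equal to $i-1-d$, and exactly $s_i-t_{i+1}$ partial multiplicities at $0$ equal to $i$;
\item the returned vectors approximate a right minimal basis and a maximal set of root polynomials of $\tilde P$ at $0$, with the relative error \eqref{eq:fwd}.
\end{enumerate}
If $m\ge n$ and $\sigma_n(P(\la))\ge4n(d+1)\tau$ on the unit circle, the same output can be computed deterministically in $d\,(m+n+\log(d/\eps))^{O(1)}$ bit operations.
\end{theorem}

\begin{proof}
Take $\kappa$ as in Proposition \ref{prop:growth}. Keep track of $\prod_j\|H_j\|_\infty$ by \eqref{eq:normH}, and restart with new random numbers as soon as it exceeds $\kappa/2$. The expected number of attempts is at most $2$. In a completed attempt $\|\Pi_j\|_\infty\le\kappa$ for all $j$, so Propositions \ref{prop:alg}, \ref{prop:cert} and \ref{prop:vec} give the three claims. The cost follows from Proposition \ref{prop:alg}, since $b=\sqrt d\,(m+n+\log(1/\eps))^{O(1)}$. For the last statement, take $\kappa$ from Proposition \ref{prop:reg} and omit the restarts and the perturbation.
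\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that a cost cubic in the degree is not needed for a backward stable staircase algorithm. Keeping the negligible columns preserves a unitary structure, and this gives a quadratic algorithm in working precision. Writing the stages as $J$-unitary factors allows doubling, and a small random perturbation limits the precision that this requires to about $\sqrt d$ bits for fixed $m$ and $n$.

The results have the following limits.
\begin{enumerate}
\item The algorithms make the decisions of the staircase algorithm. Like that algorithm, they can miss a more degenerate structure that lies close to $P$ \cite{EM}.
\item The left structure and the structure at infinity are obtained from the transpose and the reversal of $P$. Each such run has its own nearby matrix $\tilde P$.
\item Theorem \ref{thm:main} is an asymptotic result for $d$ much larger than $m$ and $n$. We have not implemented either algorithm.
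\end{enumerate}
We do not know whether a cost nearly linear in $d$ is possible for every $P$. By Proposition \ref{prop:alg}, it would suffice to find a perturbation below $\eps$ that keeps $\log\|\Pi_k\|_\infty$ polynomial in $m$, $n$ and $\log(d/\eps)$.

\begin{thebibliography}{99}
\bibitem{AG} G. Ammar and W. Gragg, Superfast solution of real positive definite Toeplitz systems, SIAM J. Matrix Anal. Appl. 9:61--76, 1988.
\bibitem{AMRVW} J. Aurentz, T. Mach, L. Robol, R. Vandebril and D. Watkins, Fast and backward stable computation of eigenvalues and eigenvectors of matrix polynomials, Math. Comp. 88:313--347, 2019.
\bibitem{BL94} B. Beckermann and G. Labahn, A uniform approach for the fast computation of matrix-type Pad\'e approximants, SIAM J. Matrix Anal. Appl. 15:804--823, 1994.
\bibitem{BL98} B. Beckermann and G. Labahn, A fast and numerically stable Euclidean-like algorithm for detecting relatively prime numerical polynomials, J. Symbolic Comput. 26:691--714, 1998.
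\bibitem{BV} T. Beelen and P. Van Dooren, An improved algorithm for the computation of Kronecker's canonical form of a singular pencil, Linear Algebra Appl. 105:9--65, 1988.
\bibitem{BDG} R. Bevilacqua, G. Del Corso and L. Gemignani, Efficient reduction of compressed unitary plus low rank matrices to Hessenberg form, SIAM J. Matrix Anal. Appl. 41:984--1003, 2020.
\bibitem{BB} D. Bini and P. Boito, A fast algorithm for approximate polynomial GCD based on structured matrix computations, Oper. Theory Adv. Appl. 199:155--173, 2010.
\bibitem{DLPV} F. Dopico, P. Lawrence, J. P\'erez and P. Van Dooren, Block Kronecker linearizations of matrix polynomials and their backward errors, Numer. Math. 140:373--426, 2018.
\bibitem{DN} F. Dopico and V. Noferini, Root polynomials and their role in the theory of matrix polynomials, Linear Algebra Appl. 584:37--78, 2020.
\bibitem{EM} A. Edelman and Y. Ma, Staircase failures explained by orthogonal versal forms, SIAM J. Matrix Anal. Appl. 21:1004--1025, 2000.
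\bibitem{EV} A. Emami-Naeini and P. Van Dooren, Computation of zeros of linear multivariable systems, Automatica 18:415--430, 1982.
\bibitem{For} G. D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, SIAM J. Control 13:493--520, 1975.
\bibitem{KS} T. Kailath and A. Sayed, Displacement structure: theory and applications, SIAM Rev. 37:297--386, 1995.
\bibitem{NV} V. Noferini and P. Van Dooren, On computing root polynomials and minimal bases of matrix pencils, Linear Algebra Appl. 658:86--115, 2023.
\bibitem{PHO} R. Peeters, B. Hanzon and M. Olivi, Canonical lossless state-space systems: staircase forms and the Schur algorithm, Linear Algebra Appl. 425:404--433, 2007.
\bibitem{vd79} P. Van Dooren, The computation of Kronecker's canonical form of a singular pencil, Linear Algebra Appl. 27:103--140, 1979.
\bibitem{VD} P. Van Dooren and P. Dewilde, The eigenstructure of an arbitrary polynomial matrix: computational aspects, Linear Algebra Appl. 50:545--579, 1983.
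\bibitem{vdv} P. Van Dooren, P. Dewilde and J. Vandewalle, On the determination of the Smith--Macmillan form of a rational matrix from its Laurent expansion, IEEE Trans. Circuits Syst. 26:180--189, 1979.
\bibitem{ZLS} W. Zhou, G. Labahn and A. Storjohann, Computing minimal nullspace bases, Proceedings of ISSAC 2012, 366--373.
\bibitem{ZH} J. C. Z\'u\~niga Anaya and D. Henrion, An improved Toeplitz algorithm for polynomial matrix null-space computation, Appl. Math. Comput. 207:256--272, 2009.
\end{thebibliography}

\end{document}
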